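\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Wn}{{\cal W}_n}
\newcommand{\Tn}{{\cal T}_n}
\newcommand{\An}{{\cal A}_n}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\step}[1]{\smallskip\noindent{\it #1}}

\begin{document}

\begin{center}
{\bf\Large Strong moderate deviations in the full range\\[1mm] for weighted goodness-of-fit statistics}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
{\it Abstract}: This paper concerns weighted Cram\'er-von Mises statistics for a simple null hypothesis, with a continuous positive weight $q$ such that $\int_0^1t(1-t)q(t)\,dt<\infty$. We ask when the limit law approximates the null tail with vanishing relative error at all levels that tend to 0 slower than exponentially. We prove that this happens if and only if $q$ is a multiple of the Anderson-Darling weight. For every other weight in the class we construct an explicit modification of the statistic which has the same limit law and does have this property. For the modified statistics, and for the Anderson-Darling statistic itself, we find an asymptotically exact formula for the tail, valid uniformly over all sample sizes $n$. At the level $\alpha$ each of these tests is most powerful against a whole one-parameter family of alternatives, up to an error $O(n^{-1/2}+|\log\alpha|^{-1/2})$.

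\section*{1. Introduction}

Quantitative comparison of goodness-of-fit tests depends on the far tails of their null distributions. The intermediate approach of Kallenberg (1983) uses levels $\alpha_n\to0$ with $\log\alpha_n=o(n)$. \'Cmiel, Inglot and Ledwina (2019) applied it to weighted statistics and found that they behave irregularly. For several standard weights the Gaussian limit gives the right exponent of the tail only in a part of this range. Even the Neyman-Pearson statistic can have this defect; see Inglot (2020). The integral Anderson-Darling statistic has the right exponent in the full range, although its weight is unbounded. \'Cmiel et al.\ (2019) called for moderate deviation results covering whole classes of statistics. We give such results for integral statistics, with the precision of relative error.

We consider testing uniformity by means of
$$
\Wn=n\int_0^1[\hat F_n(t)-t]^2q(t)\,dt, \eqno(1.1)
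$$
where $\hat F_n$ is the empirical distribution function and $q$ is continuous and positive on $(0,1)$, with
$$
\int_0^1t(1-t)q(t)\,dt<\infty. \eqno(1.2)
$$
These statistics go back to Anderson and Darling (1952). Their best known member, denoted here by $\An$, has $q(t)=1/[t(1-t)]$. Under the null distribution $P_0$, the statistic $\Wn$ converges in law to ${\cal W}=\int_0^1B^2(t)q(t)\,dt$, where $B$ is a Brownian bridge. We say that $\Wn$ has {\it strong moderate deviations in the full range} if
$$
\lim_{n\to\infty}\frac{P_0^n(\Wn>x_n)}{Pr({\cal W}>x_n)}=1\quad\mbox{whenever}\quad 0\le x_n=o(n). \eqno(1.3)
$$

Logarithmic versions of (1.3) are known for the classical weights; see Inglot and Ledwina (1990, 1993) and Lemma 5 in \'Cmiel et al.\ (2019). Results on the relative error were obtained, under the name of strong moderate deviation theorems, by Inglot, Kallenberg and Ledwina (1992), in a much narrower range. For sums in a Hilbert space under Cram\'er's condition the range is $x_n=o(n^{1/3})$ in the present scale, and in general a correction factor is needed beyond it; cf.\ Yurinsky (1995). For $x_n$ proportional to $n$, Nikitin (1980, 1995) expanded the exponent in a series, while Groeneboom and Shorack (1981) described the exponent of $\An$ as an infimum of Kullback-Leibler numbers. Finite sample tails of $\An$ have been approximated numerically by Marsaglia and Marsaglia (2004) and Grace and Wood (2012).

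Our first result is that (1.3) holds for exactly one weight, up to a constant factor, and that this is the Anderson-Darling weight. To prove uniqueness we show that (1.3) forces a nonlinear boundary value problem to have a continuum of solutions. We then continue these solutions to complex initial slopes and identify them from their boundary values.

Our second result is that the failure of (1.3) for the other weights can be repaired. We replace the square in (1.1) by a divergence built from the first eigenfunction associated with $q$. The new statistic $\Tn$ is asymptotically equivalent to $\Wn$ under the null hypothesis, satisfies (1.3), and coincides with $\An$ for the Anderson-Darling weight. We find its tail with relative error tending to 0 as $x\to\infty$, uniformly in $n\ge1$. A single formula thus covers moderate deviations, large deviations and fixed sample sizes.

The paper is organized as follows. Section 2 describes the class of weights. Section 3 contains the characterization of the Anderson-Darling weight. In Section 4 we define $\Tn$ and give its null tails, and in Section 5 we study it under alternatives. Examples and a discussion are in Sections 6 and 7. The proofs are deferred to the Appendix.

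\section*{2. Testing problem and the class of weights}

Let $X_1,\dots,X_n$ be independent observations from $(0,1)$ with a continuous distribution function $F$. We test
$$
\mathbb H_0:\ F(t)=t,\ t\in(0,1),
$$
against the unrestricted alternative. Any continuous simple null hypothesis reduces to this one. By $\KL(F)$ we denote the Kullback-Leibler information of $F$ with respect to $P_0$.

A {\it weight} is a continuous positive function $q$ on $(0,1)$ satisfying (1.2). The kernel $\min\{s,t\}-st$ defines a trace class operator on $L_2(q(t)dt)$. Since the kernel is positive, the largest eigenvalue is simple and has a positive eigenfunction $\varphi$. Multiplying $q$ by a constant does not change the test. So, except in Section 3, we assume that this eigenvalue is $1/2$, that is,
$$
\varphi(t)=2\int_0^1[\min\{s,t\}-st]\varphi(s)q(s)\,ds. \eqno(2.1)
$$

\head{Lemma 1.} {\it The function $\varphi$ belongs to $C^1[0,1]$, vanishes at $0$ and $1$, and satisfies $\varphi''=-2q\varphi$ on $(0,1)$. The ratio $\varphi(t)/[t(1-t)]$ extends to a positive absolutely continuous function on $[0,1]$.}

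\medskip
Put $a_0=\varphi'(0)$ and $a_1=-\varphi'(1)$, and scale $\varphi$ so that $a_0a_1=1$. Define
$$
Q(t)=\int_{1/2}^t\frac{ds}{\varphi(s)},\qquad H=Q^{-1},\qquad h=H'=\varphi\circ H,\qquad V=-\log h. \eqno(2.2)
$$
Then $H$ is a distribution function on $\mathbb R$, and $V'=-\varphi'\circ H$ increases strictly from $-a_0$ to $a_1$. Under $\mathbb H_0$ the variables $Q(X_i)$ have the log-concave density $h$. Its shifts correspond to the alternatives
$$
F_\theta(t)=H(Q(t)-\theta),\quad\theta\in\mathbb R. \eqno(2.3)
$$
We set
$$
K(\theta)=\KL(F_\theta)=\int[V(y+\theta)-V(y)]h(y)\,dy,\qquad J=\int_0^1[\varphi'(t)]^2dt. \eqno(2.4)
$$

\section*{3. A characterization of the Anderson-Darling weight}

\head{Theorem 1.} {\it For any weight $q$ the following conditions are equivalent.}

(i) {\it $\Wn$ satisfies} (1.3).

(ii) {\it There exist $c>0$ and $y_0>0$ such that}
$$
-\lim_{n\to\infty}\frac1n\log P_0^n(\Wn>ny)=cy,\quad 0<y<y_0. \eqno(3.1)
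$$

(iii) {\it $q(t)$ is a constant multiple of $1/[t(1-t)]$.}

\medskip
The main step in the proof that (ii) implies (iii) is the following rigidity result.

\head{Proposition 1.} {\it Let $q$ be a weight such that
$$
\int_0^1(\eta')^2\ge2\int_0^1q\eta^2\quad\mbox{for all Lipschitz $\eta$ with }\eta(0)=\eta(1)=0. \eqno(3.2)
$$
Suppose that the problem
$$
F''(t)=-2q(t)[F(t)-t]F'(t),\quad 0<t<1,\qquad F(0)=0,\quad F(1)=1, \eqno(3.3)
$$
has solutions $F_j\in C^1[0,1]$, $j\ge1$, different from the identity, with $F_j'\to1$ uniformly. Then $q(t)=1/[t(1-t)]$.}

\head{Remark 1.} Problem (3.3) is the Euler-Lagrange equation for $\KL(F)-\int(F-t)^2q$. Nikitin (1980, 1995) analysed equations of this kind by branching theory and found the exponent in (3.1) to be asymptotically linear as $y\to0$. This is why Bahadur's approximate slope is locally correct. By Theorem 1 the exponent is exactly linear near 0 for one weight only. No symmetry, differentiability or regular variation of $q$ is assumed.

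\section*{4. A modification $\Tn$ of $\Wn$ and its tails under $\mathbb H_0$}

For $u\in[0,1]$ and $t\in(0,1)$ let $\Delta(u,t)=\varphi(t)+\varphi'(t)(u-t)-\varphi(u)$. By strict concavity $\Delta(u,t)>0$ for $u\ne t$. Define
$$
T(F)=\int_0^1\frac{\Delta(F(t),t)}{\varphi(t)}\,dt,\qquad \Tn=nT(\hat F_n). \eqno(4.1)
$$
By Lemma 1, $\Delta(u,t)/\varphi(t)\sim q(t)(u-t)^2$ as $u\to t$. For the Anderson-Darling weight we have $\varphi(t)=t(1-t)$ and $\Delta(u,t)=(u-t)^2$, so that $\Tn=\An$.

Let $Y_i=Q(X_{(i)})$ be the transformed order statistics. Substituting $t=H(y)$ in (4.1) and integrating by parts gives the computing formula
$$
\Tn=\sum_{i=1}^nV(Y_i)-n\sum_{k=1}^{n-1}\varphi\Big(\frac kn\Big)(Y_{k+1}-Y_k)+n\Big(1+\int_0^1\log\varphi\Big). \eqno(4.2)
$$
Let $\Lambda(y)$ be the length of the interval $\{\theta:K(\theta)\le y\}$, and put
$$
c_n=\frac{n!\,\exp\{n(1+\int_0^1\log\varphi)\}}{\prod_{k=1}^{n-1}n\varphi(k/n)}. \eqno(4.3)
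$$

\head{Lemma 2.} {\it The function $\Lambda$ is concave, $\Lambda(0)=0$, and $\Lambda'$ is continuous and positive on $(0,\infty)$. We have $\Lambda'(y)\sim\sqrt{2/(Jy)}$ as $y\to0$ and $\Lambda'(y)\to a_0+a_1$ as $y\to\infty$. Moreover, $c_n\sim\sqrt{n/(2\pi)}$ as $n\to\infty$.}

\head{Theorem 2.} {\it For any weight $q$,}
$$
\lim_{x\to\infty}\ \sup_{n\ge1}\left|\frac{P_0^n(\Tn>x)}{c_n\,n^{-1}\Lambda'(x/n)\,e^{-x}}-1\right|=0. \eqno(4.4)
$$

\head{Theorem 3.} {\it For any weight $q$ it holds that $E|\Tn-\Wn|\to0$ under $\mathbb H_0$, and}
$$
\lim_{n\to\infty}\frac{P_0^n(\Tn>x_n)}{Pr({\cal W}>x_n)}=1\quad\mbox{\it whenever}\quad0\le x_n=o(n). \eqno(4.5)
$$

\head{Remark 2.} By the first statement of Theorem 3, the tests based on $\Tn$ and $\Wn$ have the same limiting power at fixed levels under contiguous alternatives. By the second, the asymptotic table of $\Wn$ serves for $\Tn$ at all intermediate levels. Letting $n\to\infty$ in (4.4) we also get
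$$
Pr({\cal W}>x)\sim\frac{e^{-x}}{\sqrt{\pi Jx}},\quad x\to\infty. \eqno(4.6)
$$
This is the formula of Zolotarev (1961), with its infinite product expressed through $J$.

\head{Remark 3.} The construction draws on several known ideas. Berk and Jones (1979) and Jager and Wellner (2007) also replace the squared difference by a divergence, though not by one adapted to a weight. The functional $T$ is the transport cost generated by the convexity remainder of $V$. The inequality $T\le\KL$ belongs to the theory of transport inequalities; see Talagrand (1996) and Cordero-Erausquin (2017). For the Anderson-Darling weight it is the axially symmetric case of the inequality dual to that of Onofri (1982); cf.\ Carlen and Loss (1992). We do not use these inequalities. The proof of Theorem 2 separates the location of a sample from its configuration, as in Fisher (1934).

\section*{5. The slopes and the shortcoming of $\Tn$}

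Let $\pi_n$ be the exact $p$-value of the test which rejects $\mathbb H_0$ for large $\Tn$.

\head{Theorem 4.} {\it Let $q$ be any weight.}

(i) {\it Under a fixed alternative $F$ we have $\liminf_n(-n^{-1}\log\pi_n)\ge T(F)>0$ almost surely. If $\KL(F)<\infty$, then $-n^{-1}\log\pi_n\to T(F)$ almost surely.}

(ii) {\it Consider distribution functions $F_n(t)=t+\vartheta_nA(t)$, where $A\not\equiv0$ is continuous, $A(t)/[t(1-t)]$ is bounded, $0<\vartheta_n\to0$ and $n\vartheta_n^2\to\infty$. Then, in probability under $F_n$,}
$$
\frac{-\log\pi_n}{n\vartheta_n^2}\to\int_0^1A^2(t)q(t)\,dt. \eqno(5.1)
$$

Thus, for such $A$, the intermediate slope of $\Tn$ is $n\vartheta_n^2\int A^2q$, with no further restriction on the rate of $\vartheta_n$. The next result compares powers at a given sample size.

\head{Theorem 5.} {\it For any weight $q$ there is a constant $C$ with the following property. For all $n\ge1$, $\alpha\in(0,1)$ and $\theta\in\mathbb R$, the power under $F_\theta$ of any level $\alpha$ test exceeds the power of the size $\alpha$ test based on $\Tn$ by at most}
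$$
C\big(n^{-1/2}+|\log\alpha|^{-1/2}\big). \eqno(5.2)
$$

\head{Remark 4.} Local Bahadur optimality of quadratic statistics in the direction of the first eigenfunction is classical; see Chapter 6 of Nikitin (1995). Vanishing shortcoming of goodness-of-fit tests along sequences of alternatives was studied by Inglot, Kallenberg and Ledwina (2000). The bound (5.2) is uniform over the whole family (2.3) and requires no relation between $n$ and $\alpha$.

\section*{6. Examples}

\head{6.1. The Anderson-Darling weight.} Here $H$ is the logistic distribution function, (2.3) is the proportional odds model, $J=1/3$, $K(\theta)=\theta\coth(\theta/2)-2$ and $c_n=n^{n+1}e^{-n}/n!$. Theorem 2 takes the following form.

\head{Corollary 1.} {\it Let $\theta>0$ solve $K(\theta)=x/n$. Then, as $x\to\infty$, uniformly in $n\ge1$,}
$$
P_0^n(\An>x)\sim\frac{n^ne^{-n}}{n!}\cdot\frac{2e^{-x}}{K'(\theta)}. \eqno(6.1)
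$$

For $n=1$ this agrees with the exact tail $1-\sqrt{1-4e^{-1-x}}$. If $n\to\infty$ and $x/n\to y\in(0,\infty)$, the ratio of the true tail to the limiting one tends to $\sqrt{2y/3}/K'(\theta)$, where $K(\theta)=y$. For small $y$ this equals $1+3y/20+O(y^2)$.

\head{6.2. The constant weight.} For the Cram\'er-von Mises statistic, (1.3) fails by Theorem 1. Here $q=\pi^2/2$, $\varphi(t)=\pi^{-1}\sin\pi t$, $h(y)=1/(\pi\cosh y)$, and
$$
\Tn=n\int_0^1\frac{\sin\pi t+\pi[\hat F_n(t)-t]\cos\pi t-\sin(\pi\hat F_n(t))}{\sin\pi t}\,dt.
$$

\head{6.3. Heavier weights.} Let $q$ be proportional to $[t(1-t)]^{-\beta}$ with $1<\beta<2$. We argue as in Mason (1985). If $X_{(1)}\le\epsilon<1/(2n)$, then $\Wn\ge(4n)^{-1}\int_\epsilon^{1/(2n)}q$. Hence $P_0^n(\Wn>x)\ge c(nx)^{-1/(\beta-1)}$ for $x\ge1$ and some $c>0$. So $\log P_0^n(\Wn>x_n)=o(x_n)$ as soon as $x_n/\log n\to\infty$, and the moderate deviations of $\Wn$ are then degenerate. For the same weight $\Tn$ satisfies (4.4) and (4.5).

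\section*{7. Discussion}

The Anderson-Darling weight is usually motivated by the variance of the empirical process. Theorem 1 singles it out for another reason: within the class (1.1)--(1.2), only this weight makes the asymptotic table correct at every intermediate level. Theorems 2 and 3 show that the irregularity of other weights comes from the quadratic form of the statistic. One may choose the weight with a view to local power and then remove the irregularity without changing that power.

Some questions remain. We have not determined the exact range of $x_n$ in which the ratio in (1.3) tends to 1 for a given other weight. We give no rate in (4.4), and our constants depend on $q$. Supremum-type statistics, weights violating (1.2) and null hypotheses with estimated parameters are not covered.

\section*{Appendix: Proofs}

Throughout, $c$ and $C$ are positive constants which may depend on $q$ but not on $n$. The proof of Theorem 1 uses Theorem 3 and (4.6), which are proved independently of it in A.4--A.6.

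\subsection*{A.1. Proofs of Lemmas 1 and 2}

The square of the kernel in (2.1) is at most $s(1-s)t(1-t)$. By the Schwarz inequality $\varphi(t)\le C\sqrt{t(1-t)}$. Differentiating (2.1) twice gives $\varphi''=-2q\varphi$, so $\varphi$ is strictly concave.

Choose $\delta>0$ such that $\varphi$ increases on $[0,\delta]$ and $\int_0^\delta sq(s)ds\le1/4$. For $s,t\in(0,\delta]$, monotonicity and concavity give $\min\{s,t\}\varphi(s)\le s\varphi(t)$. Hence (2.1) yields $\varphi(t)\le\varphi(t)/2+Ct$ for $t\le\delta$, and so $a_0<\infty$. Similarly $a_1<\infty$. The function
$$
g(t)=\frac{\varphi(t)}{t(1-t)}=\frac{\varphi(t)}{t}+\frac{\varphi(t)}{1-t}
$$
is a sum of two bounded monotone functions of class $C^1(0,1)$. It is therefore absolutely continuous on $[0,1]$. It is also positive, with $g(0)=a_0$ and $g(1)=a_1$. Lemma 1 follows.

We have $K(0)=K'(0)=0$, and $K''(\theta)=\int V''(y)h(y-\theta)dy$ is continuous and positive. Also $K''(0)=-\int\varphi''\varphi=J$, $K'(-\infty)=-a_0$ and $K'(\infty)=a_1$. If $\theta_-<0<\theta_+$ solve $K(\theta)=y$, then $\Lambda'(y)=1/K'(\theta_+)+1/|K'(\theta_-)|$. This gives the statements on $\Lambda$.

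For the Anderson-Darling weight, (4.3) equals $n^{n+1}e^{-n}/n!\sim\sqrt{n/(2\pi)}$. In general this value is multiplied by $\exp\{n\int\log g-\sum_{k=1}^{n-1}\log g(k/n)\}$. Since $g(0)g(1)=1$, Euler's summation formula shows that the exponent equals
$$
-\int_0^1\big(nt-\lfloor nt\rfloor-\tfrac12\big)(\log g)'(t)\,dt.
$$
This tends to 0 because $(\log g)'$ is integrable. \hfill$\Box$

\subsection*{A.2. Proof of Proposition 1}

We allow complex-valued solutions and write $p=F'$. The {\it left solution} with slope $s\in\mathbb C$ is given by $F(t)=\int_0^tp$, where $p$ is continuous and
$$
p(t)=s\exp\Big\{-2\int_0^tq(r)[F(r)-r]\,dr\Big\}. \eqno(A.1)
$$
We have $|F(r)-r|\le r\sup_{[0,r]}|p-1|$, and $rq(r)$ is integrable at 0. The contraction principle therefore gives a unique solution on an interval $[0,\delta]$, where $\delta$ depends only on a bound for $|s|$.

Inside $(0,1)$ the equation is regular, so the usual facts on continuation and dependence on parameters apply. The solution $F(\cdot;s)$ is real for real $s$ and continues as long as $p$ stays bounded. For $t<1$, the set of $s$ for which it reaches $t$ is open, and $p(\cdot;s)\in C[0,t]$ is holomorphic in $s$ there. If $s_j\to s$ and the functions $p(\cdot;s_j)$ are uniformly bounded on $[0,t]$, then the solution with slope $s$ reaches $t$. The same facts hold for {\it right solutions}, which start from $F(1)=1$ and $p(1)=\sigma$.

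Call $s$ {\it connecting} if the left solution belongs to $C^1[0,1]$ and $F(1;s)=1$. It is then also the right solution with slope $\sigma(s)=p(1;s)$, and (A.1) holds up to $t=1$.

\step{Step 1. Persistence.} Suppose that $s_*$ and $s_j\ne s_*$ are connecting, $s_j\to s_*$ and $\sigma(s_j)\to\sigma(s_*)=\sigma_*$. We claim that all $s$ near $s_*$ are connecting and that $p(\cdot;s)\in C[0,1]$ is holomorphic there.

Let $L(s)$ and $R(\sigma)$ be the values of the pair $(F,p)$ at $t=1/2$ for the left and the right solution. The $\sigma$-derivative of the right solution satisfies a homogeneous linear system, and $\partial_\sigma p(1)=1$. Hence $R'(\sigma_*)\ne0$, and one coordinate $R_k$ of $R$ is invertible near $\sigma_*$. The holomorphic map $L-R\circ R_k^{-1}\circ L_k$ vanishes at $s_j$ for large $j$. So it vanishes near $s_*$, and the claim follows.

\step{Step 2. Good slopes.} Let $\mathbb C_+$ be the open upper half-plane. For a connecting $s\in\mathbb C_+$ put
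$$
\gamma(t)=\arg s-2\int_0^tq\,\im F,\qquad \arg s\in(0,\pi),
$$
so that $p=|p|e^{i\gamma}$. Call such an $s$ {\it good} if $\im F>0$ on $(0,1)$ and $\gamma(1)>-\pi$. For a good $s$ the function $\gamma$ decreases and $\int_0^1|p|\sin\gamma=\im F(1)=0$. Consequently
$$
-\pi<\gamma(1)<0,\qquad \int_0^1q\,\im F<\pi. \eqno(A.2)
$$
Let $\Omega$ be the open set of those points of $\mathbb C_+$ which have a neighbourhood consisting of good slopes, on which $p(\cdot;s)\in C[0,1]$ is holomorphic. We show that $\Omega\ne\emptyset$.

The slope 1 gives the identity, so $F_j'(0)\ne1$ by uniqueness. Thus Step 1 applies at $s_*=1$. The function $\eta=\partial_sF(\cdot;1)\in C^1[0,1]$ is real and satisfies $\eta''=-2q\eta$, $\eta(0)=\eta(1)=0$ and $\eta'(0)=1$. It gives equality in (3.2), and so does $|\eta|$. Hence $|\eta|$ solves the same differential equation, and an interior zero of $\eta$ would be a double one. Therefore $\eta>0$ on $(0,1)$, and $\eta'(1)<0$ by concavity.

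As $s\to1$ in $\mathbb C_+$, the functions $\im F(\cdot;s)/\im s$ vanish at 0 and 1 and tend to $\eta$ in $C^1[0,1]$. Also $\gamma(1)\to0$. So all points of $\mathbb C_+$ near 1 belong to $\Omega$.

\step{Step 3. An a priori bound.} Let $s$ be good, $\gamma_0=\arg s$ and $N=\im(e^{-i\gamma_0}F)$. Then $N'=|p|\sin(\gamma-\gamma_0)$, where $\gamma-\gamma_0$ decreases within $(-2\pi,0]$. So $N$ first decreases and then possibly increases. This gives $N\le\max\{N(0),N(1)\}=0$, and hence $-\re F\le|\cot\gamma_0|\,\im F$. By (A.1) and (A.2),
$$
|p(t;s)|\le|s|\exp\Big\{2\int_0^trq(r)\,dr+2\pi|\cot\gamma_0|\Big\},\quad 0\le t<1. \eqno(A.3)
$$

\step{Step 4. We have $\Omega=\mathbb C_+$.} Let $s_j\in\Omega$ and $s_j\to s_*\in\mathbb C_+\setminus\Omega$. We claim that $\sigma(s_j)\to\infty$.

Otherwise $\sigma(s_j)\to\sigma_*\in\mathbb C$ along a subsequence. Then the right solutions converge in $C^1[1-\delta,1]$ for some $\delta>0$. By (A.3) the left solutions converge in $C^1[0,1-\delta]$. So $s_*$ is connecting, $\sigma(s_*)=\sigma_*$, and the convergence holds in $C^1[0,1]$. For the limit, $\gamma$ is nonincreasing and $\gamma(1)\in[-\pi,0]$.

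If $\sigma_*$ were real, the whole solution would be real, contrary to $s_*\in\mathbb C_+$. Hence $\gamma(1)\in(-\pi,0)$. It follows that $\im F$ is unimodal, with a positive derivative at 0 and a negative one at 1. In particular it is positive on $(0,1)$. Because the end derivatives are non-zero, positivity persists under small $C^1$ perturbations with the same end values. So does the inequality $\gamma(1)>-\pi$. By Step 1 we get $s_*\in\Omega$, a contradiction. The claim follows.

Define $f=1/\sigma$ on $\Omega$ and $f=0$ on $\mathbb C_+\setminus\Omega$. By the claim $f$ is continuous. Rad\'o's theorem says that a continuous function which is holomorphic off its zero set is holomorphic; see Rudin (1987), Chapter 12. Thus $\im f$ is harmonic and nonnegative on $\mathbb C_+$. By (A.2) it is positive on $\Omega$. The minimum principle shows that it is positive everywhere, so $\Omega=\mathbb C_+$.

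\step{Step 5. Boundary values.} Fix $t\in(0,1)$ and put
$$
\Psi(s)=\int_0^tq(r)[F(r;s)-r]\,dr,\qquad\mbox{so that}\quad p(t;s)=se^{-2\Psi(s)}.
$$
The functions $\Psi$ and $F(t;\cdot)$ are holomorphic on $\mathbb C_+$ and have positive imaginary parts, and $\im\Psi<\pi$. By Fatou's theorem both have finite vertical limits at almost every real point; see Garnett (1981).

Let $S$ be the open set of real slopes for which the left solution reaches $t$. For $s\ge0$ we have $0\le p\le s\exp\{2\int_0^trq(r)dr\}$ on $[0,t]$, so $[0,\infty)\subset S$. For $s<0$ equation (A.1) reads
$$
|p(v)|=|s|\exp\Big\{2\int_0^vq(r)\Big[r+\int_0^r|p|\Big]dr\Big\},
$$
which shows that $|p|$ increases with $|s|$. Hence $S=(-\kappa,\infty)$ with $0<\kappa\le\infty$. On $S$ the boundary value of $\im\Psi$ is 0.

Let $x<-\kappa$ be a point at which both vertical limits are finite, and suppose that $\im\Psi(x+i0)<\pi$. Then there is $\epsilon\in(0,\pi/2)$ such that $\gamma(t)\ge\epsilon-\pi$ for $s=x+iy$ and all small $y>0$. The function $\re F-\cot\epsilon\;\im F$ has the derivative $|p|\sin(\epsilon-\gamma)/\sin\epsilon$. On $[0,t]$ the angle $\epsilon-\gamma$ increases within $(-\pi,\pi]$. So this function attains its maximum over $[0,t]$ at an end point, and
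$$
\re F(r)\le|F(t)|+\cot\epsilon\;\im F(r),\quad0\le r\le t.
$$
By (A.1) and (A.2),
$$
|p(r)|\le|p(t)|\exp\Big\{2|F(t)|\int_r^tq+2\pi\cot\epsilon\Big\},\quad 0<r\le t.
$$
Together with the local existence near 0, this bounds $p(\cdot;x+iy)$ on $[0,t]$ uniformly as $y\to0$. Hence $x\in S$, a contradiction.

So the bounded harmonic function $\im\Psi$ has boundary values $\pi$ almost everywhere on $(-\infty,-\kappa)$ and 0 on $(-\kappa,\infty)$. It is the Poisson integral of these values. Since it is positive, $\kappa<\infty$ and $\im\Psi(s)=\arg(s+\kappa)$. Using $\Psi(1)=0$ and writing $\omega(t)=1/(1+\kappa)$, we obtain
$$
\int_0^tq(r)[F(r;s)-r]\,dr=\log\{1+(s-1)\omega(t)\},\quad s\ge0,\quad0<t<1. \eqno(A.4)
$$

\step{Step 6. Conclusion.} For $s=0$ we have $F\equiv0$. So (A.4) shows that $\omega\in C^1(0,1)$ and $\omega'=tq(1-\omega)$. Differentiating (A.4) in $t$, and using (A.1), we get
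$$
F(t;s)=\frac{st}{1+(s-1)\omega(t)},\qquad p(t;s)=\frac{s}{[1+(s-1)\omega(t)]^2}.
$$
The relation $F'=p$ now gives $t\omega'=\omega$, so $\omega(t)/t$ is constant. As $F(1;s)=1$ for $s$ near 1, we have $\omega(t)=t$. Therefore $q=\omega'/[t(1-\omega)]=1/[t(1-t)]$. \hfill$\Box$

\subsection*{A.3. Proof of Theorem 1}

All three conditions are unaffected by rescaling $q$. Theorem 3 and the identity $\Tn=\An$ show that (iii) implies (i).

Assume (i). There are $y_0>0$ and $n_0$ such that the ratio in (1.3) lies in $[1/2,2]$ for all $n\ge n_0$ and $0\le x\le y_0n$. Indeed, otherwise one could select a sequence $x_n=o(n)$ violating (1.3). Now (ii) follows from (4.6).

Assume (ii), and rescale $q$ so that $c=1$. We verify the assumptions of Proposition 1. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(q(t)dt)$, and put $W(F)=\|F-t\|^2$.

\step{Step 1. An entropy inequality.} By Fatou's lemma the set $\{W>y\}$ is open in the weak topology. The lower bound in Sanov's theorem (Dembo and Zeitouni, 1998, Section 6.2) gives $\liminf_n n^{-1}\log P_0^n(\Wn>ny)\ge-\KL(F)$ whenever $W(F)>y$. By (3.1),
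$$
\KL(F)\ge\min\{W(F),y_0\}\quad\mbox{for all }F. \eqno(A.5)
$$
Taking $F=t+\epsilon\eta$ and letting $\epsilon\to0$ we get (3.2).

Next, for small $\epsilon$, take $F(t)=(1-\delta)t+\delta\min\{t/\epsilon,1\}$ with $\delta=y_0/(2|\log\epsilon|)$. By convexity $\KL(F)\le y_0/2$. So (A.5) gives $\int_\epsilon^1(1-t)^2q(t)dt\le C\log^2\epsilon$. A symmetric bound holds at 1. Put $g_u(t)={\bf1}\{u\le t\}-t$. The two bounds imply
$$
\|g_u\|\le C\log\frac1{u(1-u)},\qquad\int_0^1\sqrt{t(1-t)}\,q(t)\,dt<\infty. \eqno(A.6)
$$

\step{Step 2. Exponential moments.} Let $U$ be uniform on $(0,1)$. By (A.6), $E\exp\{3\tau\|g_U\|\}<\infty$ for small $\tau>0$. For such $\tau$ define
$$
M(\tau)=\max_{\|v\|\le1}\log E\exp\{\tau\langle v,g_U\rangle\}.
$$
The maximum is attained, by weak compactness and dominated convergence. Let $S_n=\sum_ig_{X_i}$, so that $\|S_n\|^2=n\Wn$. We claim that under $\mathbb H_0$
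$$
\limsup_{n\to\infty}\frac1n\log Ee^{\tau\|S_n\|}\le M(\tau). \eqno(A.7)
$$
Let $\Pi$ be an orthogonal projection of finite rank and let $\epsilon\in(0,1)$. There is a finite set ${\cal N}$ of unit vectors such that $\|\Pi z\|\le(1+\epsilon)\max_{v\in{\cal N}}\langle v,z\rangle$ for all $z$. With $\zeta_u=\epsilon\|g_u\|+\|g_u-\Pi g_u\|$ we have
$$
\|S_n\|\le\max_{v\in{\cal N}}\sum_{i=1}^n\big[\langle v,g_{X_i}\rangle+\zeta_{X_i}\big].
$$
Hence the left hand side of (A.7) is at most $\log\{e^{M(\tau)}+E[e^{\tau\|g_U\|}(e^{\tau\zeta_U}-1)]\}$. Letting $\epsilon\to0$ and letting $\Pi$ increase to the identity proves (A.7).

On the other hand $Ee^{\tau\|S_n\|}\ge e^{n\tau^2/2}P_0^n(\Wn>n\tau^2/4)$. So (3.1) and (A.7) give $M(\tau)\ge\tau^2/4$ for small $\tau$.

\step{Step 3. Solutions of (3.3).} Let $v$ attain $M(\tau)$. Let $F$ have the density $p(u)=\exp\{\tau\langle v,g_u\rangle-M(\tau)\}$, and put $D=F-t=\int g_up(u)du$. By (A.6), $p(u)\le[u(1-u)]^{-1/2}$ for small $\tau$, and $p\to1$ pointwise as $\tau\to0$. In particular $\|D\|\le C$. Thus $\KL(F)=\tau\langle v,D\rangle-M(\tau)<y_0$ for small $\tau$, and (A.5) gives $\KL(F)\ge\|D\|^2$. Therefore
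$$
\frac{\tau^2}4\le M(\tau)\le\tau\langle v,D\rangle-\|D\|^2=\frac{\tau^2\|v\|^2}4-\Big\|D-\frac\tau2v\Big\|^2.
$$
It follows that $\|v\|=1$ and $\tau v=2D$. In particular $F$ is not the identity. Since the derivative of $\langle D,g_u\rangle$ in $u$ is $-q(u)D(u)$, we get $(\log p)'=-2qD$, which is (3.3).

Finally, $|D(t)|\le C\sqrt{t(1-t)}$ and $D\to0$ pointwise as $\tau\to0$. By (A.6), $\int q|D|$ is finite and tends to 0. So $p$ extends continuously to $[0,1]$ and tends to 1 uniformly. Proposition 1 now gives (iii). \hfill$\Box$

\subsection*{A.4. Auxiliary estimates}

Let $\mu(ds)=2q(s)\varphi(s)ds$. This measure has the finite mass $a_0+a_1$. By Taylor's formula,
$$
\Delta(u,t)=\int|u-s|\,{\bf1}\{s\mbox{ lies between $t$ and $u$}\}\,\mu(ds). \eqno(A.8)
$$
For a vector $Y$ with coordinates $Y_1\le\dots\le Y_n$, let $\hat G$ be its empirical distribution function and let ${\cal T}(Y)$ be the right hand side of (4.2). Then
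$$
{\cal T}(Y)=n\int\Delta(\hat G(y),H(y))\,dy=\int Z(s)\,\mu(ds), \eqno(A.9)
$$
where
$$
Z(s)=n\int_{-\infty}^{Q(s)}(\hat G(y)-s)_+dy+n\int_{Q(s)}^\infty(s-\hat G(y))_+dy.
$$
Put $\xi(u)=Y_{\lceil nu\rceil}-Q(u)$. Writing the two areas in terms of the quantile function gives
$$
Z(s)\le n\int_0^1\big(|\xi(u)|-|Q(u)-Q(s)|\big)_+du. \eqno(A.10)
$$
Let $Z^*(s)\ge Z(s)$ be the right hand side of (A.10) with $|Q(u)-Q(s)|$ replaced by its half. Below, $\|\cdot\|_k$ is the $L_k$ norm of a random variable and $m_i=\min\{i,n+1-i\}$.

\head{Lemma A.1.} {\it Suppose that $Y$ is random and
$$
\big\|Y_i-Q\big(i/(n+1)\big)\big\|_8\le Cm_i^{-1/2},\quad1\le i\le n. \eqno(A.11)
$$
Then}
$$
\sup_s\|Z^*(s)\|_2\le C,\qquad\sup_yE|\hat G(y)-H(y)|\le\frac C{\sqrt n},\qquad E\int|\hat G-H|\le\frac C{\sqrt n}.
$$

\noindent{\it Proof.} By Lemma 1, $Q(t)$ is a Lipschitz function of $\log[t/(1-t)]$. Let ${\cal U}=[1/n,1-1/n]$, which is empty for $n=1$. Then (A.11) gives
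$$
\|\xi(u)\|_8\le C[n\varphi(u)]^{-1/2}\ \mbox{ for }u\in{\cal U},\qquad n\int_{(0,1)\setminus{\cal U}}\|\xi(u)\|_8\,du\le C.
$$
On ${\cal U}$ substitute $z=Q(u)$, and write $w(z)=nh(z)$ and $r=Q(s)$. We have $w\ge c$ there. Since $(|\xi|-d)_+\le\min\{|\xi|,\xi^4/d^3\}$, Minkowski's inequality yields
$$
\|Z^*(s)\|_2\le C+C\int_{\{w\ge c\}}\min\{w(z)^{1/2},\,w(z)^{-1}|z-r|^{-3}\}\,dz.
$$
The part with $|z-r|>1$ is bounded. For $|z-r|\le1$ the ratio $w(z)/w(r)$ lies between two positive constants, because $\log h$ is Lipschitz. Since $\int\min\{w^{1/2},w^{-1}|z|^{-3}\}dz=3$ for every constant $w>0$, the first bound follows.

The number $|\hat G(y)-H(y)|$ is at most the measure of $\{u:|\xi(u)|\ge|Q(u)-y|\}$. By Chebyshev's inequality its mean is at most
$$
\frac2n+\int\min\Big\{h(z),\frac C{n(z-y)^2}\Big\}dz\le\frac C{\sqrt n}.
$$
The last bound follows from $\int|\hat G-H|=\int_0^1|\xi|$ and $\int_0^1\varphi^{-1/2}<\infty$. \hfill$\Box$

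\medskip
We use the lemma for two vectors. The first is $Y_i=Q(X_{(i)})$ under $\mathbb H_0$. The variable $X_{(i)}/(1-X_{(i)})$ is distributed as a ratio of independent gamma variables with shapes $i$ and $n+1-i$. A gamma variable $\Gamma_k$ with shape $k$ satisfies $\|\log(\Gamma_k/k)\|_8\le Ck^{-1/2}$. Hence (A.11) holds.

The second is the vector $\tilde Y$ defined by
$$
\tilde Y_{\lceil n/2\rceil}=0,\qquad\tilde Y_{k+1}-\tilde Y_k=\frac{\varepsilon_k}{n\varphi(k/n)},\quad1\le k<n, \eqno(A.12)
$$
where $\varepsilon_k$ are independent standard exponential variables. We have $n\varphi(k/n)\ge c\min\{k,n-k\}$. So the Marcinkiewicz-Zygmund inequality gives $\|\tilde Y_i-E\tilde Y_i\|_8\le Cm_i^{-1/2}$. Since $|(1/\varphi)'(t)|\le C[t(1-t)]^{-2}$, we also have
$$
\Big|\frac1{n\varphi(k/n)}-Q\Big(\frac{k+1}{n+1}\Big)+Q\Big(\frac k{n+1}\Big)\Big|\le\frac C{\min\{k,n-k\}^2}.
$$
Summing from the middle index gives $|E\tilde Y_i-Q(i/(n+1))|\le C/m_i$. Thus $\tilde Y$ satisfies (A.11).

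\subsection*{A.5. Proof of Theorem 2}

\step{Step 1. An exact representation.} Let $\psi(\theta)={\cal T}(\tilde Y_1+\theta,\dots,\tilde Y_n+\theta)$. By (4.2),
$$
\psi(\theta)=\psi(0)+\sum_{i=1}^n[V(\tilde Y_i+\theta)-V(\tilde Y_i)]. \eqno(A.13)
$$
So $\psi$ is nonnegative, strictly convex, and tends to $\infty$ at $\pm\infty$. Let $\ell(z)$ be the length of the interval $\{\psi\le z\}$. The function $\ell$ is nondecreasing, and it is concave on $[\psi(0),\infty)$. By (A.9) and Lemma A.1, $E\psi(0)^2\le C$.

Under $\mathbb H_0$ the vector with coordinates $Q(X_{(i)})$ has the density $n!\exp\{-\sum V(y_i)\}$ on $y_1<\dots<y_n$. By (4.2) and (4.3) this density equals
$$
c_ne^{-{\cal T}(y)}\prod_{k=1}^{n-1}n\varphi(k/n)\exp\{-n\varphi(k/n)(y_{k+1}-y_k)\}.
$$
The product is the density of the spacings in (A.12). Taking the spacings and $\theta=y_{\lceil n/2\rceil}$ as new variables, we obtain
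$$
P_0^n(\Tn>x)=c_nE\int_{\{\psi>x\}}e^{-\psi(\theta)}d\theta=c_ne^{-x}ED_x, \eqno(A.14)
$$
where
$$
D_x=\int_0^\infty e^{-y}[\ell(x+y)-\ell(x)]\,dy.
$$
Put $\rho=n^{-1}\Lambda'(x/n)$. By Lemma 2, $\rho$ lies between two constant multiples of $(nx)^{-1/2}+n^{-1}$. We have to show that $ED_x/\rho\to1$ along any sequence of pairs $(n,x)$ with $x\to\infty$.

\step{Step 2. A deterministic bound.} We claim that
$$
\ell(z)\le C\big(\sqrt{z/n}+z/n\big),\quad z>0. \eqno(A.15)
$$
Let $\psi(\theta_1)\le z$, $\psi(\theta_2)\le z$ and $d=\theta_2-\theta_1>0$. Writing $t_j=H(y+\theta_j)$, we get from (A.9)
$$
2z\ge n\int\big[\Delta(\hat G(y),t_1)+\Delta(\hat G(y),t_2)\big]dy,
$$
where $\hat G$ corresponds to $\tilde Y$. By (A.8) the integrand is at least $\int_{t_1}^{t_2}|\hat G(y)-s|\,\mu(ds)$.

The interval $[y+\theta_1,y+\theta_2]$ meets $[-1,1]$ for $y$ in a set of measure $d+2$. For such $y$ its intersection with $[-2,2]$ has length at least $\min\{d,1\}$. The density $h$ is bounded away from 0 on $[-2,2]$, and so is the density of $\mu$ on $[H(-2),H(2)]$. Hence the integrand is at least $c\min\{d,1\}^2$ for these $y$. Thus $z\ge cn(d+2)\min\{d,1\}^2$, which proves (A.15).

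By (A.15), $\ell(x+y)\le C(x+y)\rho$ for $y\ge0$. So always $D_x\le C(x+1)\rho$. The event $\{\psi(0)>x/2\}$ has probability at most $C/x^2$, and therefore contributes $o(\rho)$ to $ED_x$. On its complement, concavity gives $\ell(x+y)-\ell(x)\le2y\ell(x)/x$, so that $D_x\le C\rho$. It remains to prove that $D_x/\rho\to1$ in probability.

\step{Step 3. Convergence in probability.} By (A.13) and integration by parts,
$$
\psi(\theta)-nK(\theta)=\psi(0)-n\int[V'(y+\theta)-V'(y)][\hat G(y)-H(y)]\,dy.
$$
The function $|V'(y+\theta)-V'(y)|$ is bounded by $a_0+a_1$, and its integral is $(a_0+a_1)|\theta|$. Lemma A.1 and the bound $K(\theta)\ge c\min\{\theta^2,1\}$ give
$$
E|\psi(\theta)-nK(\theta)|\le C+C\sqrt n\min\{|\theta|,1\}\le C\big(1+\sqrt{nK(\theta)}\,\big).
$$
Fix $\lambda>0$ and $\epsilon\in(0,1)$. Apply this bound at the four points where $nK(\theta)=(1\pm\epsilon)\lambda x$. By convexity of $\psi$, with probability tending to 1,
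$$
\Lambda\big((1-\epsilon)\lambda x/n\big)\le\ell(\lambda x)\le\Lambda\big((1+\epsilon)\lambda x/n\big).
$$
Since $\Lambda$ is concave and $\Lambda(0)=0$, it follows that $\ell(\lambda x)/\Lambda(\lambda x/n)\to1$ in probability. By Lemma 2, $\Lambda(\lambda x/n)=O(x\rho)$. Hence
$$
\ell(\lambda x)=\Lambda(\lambda x/n)+o_P(x\rho). \eqno(A.16)
$$
Fix $\delta\in(0,1/2)$. On the event $\{\psi(0)\le x/2\}$, concavity of $\ell$ gives
$$
\frac{\ell((1+\delta)x)-\ell(x)}{\delta x}\int_0^{\delta x}ye^{-y}dy\le D_x\le\frac{\ell(x)-\ell((1-\delta)x)}{\delta x}.
$$
By (A.16) and concavity of $\Lambda$,
$$
\frac{\Lambda'((1+\delta)x/n)}{\Lambda'(x/n)}-o_P(1)\le\frac{D_x}\rho\le\frac{\Lambda'((1-\delta)x/n)}{\Lambda'(x/n)}+o_P(1).
$$
The function $\Lambda'(y)/(1+y^{-1/2})$ is continuous and positive, with finite positive limits at 0 and $\infty$. So both ratios tend to 1 as $\delta\to0$, uniformly in $x/n$. This completes the proof. \hfill$\Box$

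\subsection*{A.6. Proof of Theorem 3}

For the observed sample,
$$
Z(s)=n\int_0^s\frac{(\hat F_n(t)-s)_+}{\varphi(t)}dt+n\int_s^1\frac{(s-\hat F_n(t))_+}{\varphi(t)}dt.
$$
Suppose that $0<\epsilon_n\to0$ and that the process $b_n(t)=[\hat F_n(t)-t]/\epsilon_n$ converges weakly to a process with continuous paths. Fix $s\in(0,1)$ and substitute $t=s+\epsilon_nv$. Then $\hat F_n(t)-s=\epsilon_n[v+b_n(t)]$. Both integrands vanish for $|v|>\sup|b_n|$. In the remaining range $b_n(t)=b_n(s)+o_P(1)$ uniformly. Hence
$$
\frac{Z(s)}{n\epsilon_n^2}-\frac{b_n^2(s)}{2\varphi(s)}\to0\quad\mbox{in probability}. \eqno(A.17)
$$

Under $\mathbb H_0$ take $\epsilon_n=n^{-1/2}$. For fixed $s$ both terms in (A.17) are bounded in $L_2$, the first one by Lemma A.1. So (A.17) holds in $L_1$. The means of both terms are bounded uniformly in $n$ and $s$. Their integrals with respect to the finite measure $\mu$ are $\Tn$ and $\Wn$. Dominated convergence gives $E|\Tn-\Wn|\to0$.

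Thus $\Tn$ converges in law to ${\cal W}$, whose distribution is continuous and has unbounded support. This gives (4.5) for bounded $x_n$. By Lemma 2, $c_nn^{-1}\Lambda'(x/n)\sim(\pi Jx)^{-1/2}$ whenever $n\to\infty$ and $x/n\to0$. Letting $n\to\infty$ in (4.4) with $x$ fixed proves (4.6). If $x_n\to\infty$ and $x_n=o(n)$, then (4.5) follows from (4.4) and (4.6). The general case follows by passing to subsequences. \hfill$\Box$

\subsection*{A.7. Proof of Theorem 4}

By Theorem 2 and Lemma 2 there is $x_0\ge1$ such that
$$
c\,(x^{-1/2}+n^{-1/2})\le e^xP_0^n(\Tn>x)\le C(x^{-1/2}+n^{-1/2}),\quad x\ge x_0,\quad n\ge1. \eqno(A.18)
$$
So $-\log\pi_n\sim\Tn$ whenever $\Tn\to\infty$, and it is enough to study $\Tn$.

(i) The Glivenko-Cantelli theorem and Fatou's lemma give $\liminf_nT(\hat F_n)\ge T(F)>0$. Let $\KL(F)<\infty$. Since $h$ has exponential tails, the entropy inequality shows that $Q(X_1)$ has a finite mean. Then $T(F)<\infty$ and $\int|\hat G-F\circ H|\to0$ almost surely. As $|\partial_u\Delta|\le a_0+a_1$, (A.9) gives $T(\hat F_n)\to T(F)$.

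(ii) Here the constants may depend on $A$. For large $n$ we have $|Q(F_n(t))-Q(t)|\le C\vartheta_n$ for all $t$. So $Q(X_{(i)})$ differs by at most $C\vartheta_n$ from $Q(F_n(X_{(i)}))$, and the latter variables have the null distribution. Let $Z^*$ correspond to them. By (A.10),
$$
Z(s)\le Z^*(s)+n\int_0^1\big(C\vartheta_n-\tfrac12|Q(u)-Q(s)|\big)_+du\le Z^*(s)+Cn\vartheta_n^2.
$$
Hence $Z(s)/(n\vartheta_n^2)$ is bounded in $L_2$, uniformly in $s$ and in large $n$. Apply (A.17) with $\epsilon_n=\vartheta_n$, for which $b_n\to A$ uniformly in probability. We get $Z(s)/(n\vartheta_n^2)\to A^2(s)/(2\varphi(s))$ in $L_1$. Integration with respect to $\mu$ gives (5.1). \hfill$\Box$

\subsection*{A.8. Proof of Theorem 5}

By (A.14) and strict convexity of $\psi$, the null distribution of $\Tn$ is continuous. Let $x$ satisfy $P_0^n(\Tn>x)=\alpha$. If $x<x_0$, then $\alpha\ge c$ by (A.18), and the bound (5.2) holds for $C$ large enough. So let $x\ge x_0$. Then (A.18) gives $|\log\alpha|\le Cx$.

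Let $L_\theta$ be the likelihood ratio of the sample for $F_\theta$ against $\mathbb H_0$. By (4.2),
$$
\log L_\theta=\sum_{i=1}^n[V(Y_i)-V(Y_i-\theta)]=\Tn-{\cal T}(Y_1-\theta,\dots,Y_n-\theta)\le\Tn.
$$
For any test function $\chi$ of level $\alpha$ we therefore have
$$
E_\theta\chi-P_\theta^n(\Tn>x)\le E_0\big[\chi L_\theta{\bf1}\{\Tn\le x\}\big]\le e^x\alpha.
$$
By (A.18) the right hand side is at most $C(n^{-1/2}+|\log\alpha|^{-1/2})$. \hfill$\Box$

\end{document}
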